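# Which penalties have a quasiconvex cross-validation loss? Sharp limits beyond ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephenson, Frangella, Udell and Broderick proved that the leave-one-out cross-validation loss of ridge regression is quasiconvex for regular data with a nearly flat spectrum. They asked whether such a guarantee holds for other regularizers. We answer this question for the penalties $\|\theta\|_q^q$ with $q\ge1$. Their deterministic theorem is false for every $q\neq2$. Their guarantee for i.i.d. covariates does extend, but to an unexpected range. In fixed dimension, the loss is quasiconvex with probability tending to one, uniformly in the signal, if and only if $5/3\le q\le 2$. For $q<2$ the guarantee is fragile. It tolerates correlations of size $o(N^{-1/4})$ between covariates, where $N$ is the sample size, and it fails for correlations of any order larger than $N^{-1/4}$. For the LASSO, the loss is non-quasiconvex on essentially every dataset of interest.

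## 1 Introduction

Regularization parameters are usually tuned by minimizing a cross-validation (CV) loss. Local search is a sound way to do so when the loss is quasiconvex. Stephenson et al. [2021] studied this property for the leave-one-out CV (LOOCV) loss $\mathcal L$ of ridge regression. They showed that it can fail, and they gave two guarantees. Their Theorem 1 covers deterministic data with a nearly flat spectrum, and their Corollary 1 covers linear models with i.i.d. sub-Gaussian covariates. They closed by asking how far such results extend to other models and regularizers.

The question matters more outside ridge regression. The ridge validation loss is rational in the regularization parameter, so it can be globally minimized in polynomial time [Sharma, 2026, Proposition E.14]. That argument does not apply to a general *bridge* penalty $\|\theta\|_q^q$ [Frank and Friedman, 1993], for which local methods have been proposed [Burn, 2020].

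Existing work does not settle the question. Multiple local minima have been observed in CV curves [Wilson et al., 2020] and in the ridge risk [Timmermans and Alvarez, 2026]. In the other direction, Mousavi et al. [2015, Theorem 3.3] proved that the limiting mean squared error of the LASSO is quasiconvex under i.i.d. Gaussian designs. That result concerns a deterministic limit, and the analyst minimizes a random curve. To our knowledge, no quasiconvexity guarantee for the exact LOOCV loss was known for any $q\ne2$.

Our first contribution is to show that the deterministic theorem of Stephenson et al. holds for no $q\neq2$. For every other $q>1$, their assumptions permit arbitrarily many local minima, even with an exactly flat spectrum. Our second contribution is to find the exponents for which the i.i.d. guarantee holds uniformly in the signal: they are exactly $5/3\le q\le2$. Our third contribution is to show that, for $1<q<2$, the amount of correlation our guarantees can tolerate has the sharp order $N^{-1/4}$.

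## 2 Setup and notation

We observe covariates $x_n\in\mathbb R^D$ and responses $y_n\in\mathbb R$ for $n=1,\dots,N$, collected in $X$ and $Y$. For $q\ge1$ and $\lambda>0$, let
$$\theta(\lambda):=\arg\min_\theta\ \frac12\sum_n(y_n-x_n^T\theta)^2+\frac\lambda q\sum_d|\theta_d|^q,\qquad \mathcal L(\lambda):=\sum_n\big(y_n-x_n^T\theta^{(n)}(\lambda)\big)^2 .$$
A superscript $(n)$ marks a quantity computed with the $n$th point left out. As in Stephenson et al., the data are pre-processed once, before CV.

**Condition 1.** $Y$ and the columns of $X$ have mean zero, and the columns of $X$ have unit norm.

Multiplying $X$ or $Y$ by a positive constant only rescales $\lambda$ and $\mathcal L$. So it makes no difference whether columns have unit norm or unit variance.

Let $G:=X^TX$, let $\beta:=G^{-1}X^TY$ be the least-squares estimate, and let $e:=Y-X\beta$. For $q>1$, put
$$a:=q-1,\qquad b:=1/a,\qquad \psi(\theta):=\operatorname{sign}(\theta)|\theta|^a\quad\text{(coordinatewise)}.$$
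A dot denotes $d/d\log\lambda$. Asymptotic statements take $N\to\infty$ with $D$ and $q$ fixed.

When $G=I$, the four assumptions in Theorem 1 of Stephenson et al. read as follows.

- **(A1)** $\|e\|^2=O(N)$.
- **(A2)** $\|\beta\|=O(1)$.
- **(A3)** $\max_n\|x_n\|^2=O(N^{-p})$ for some $p>1/2$.
- **(A4)** $\|\beta\|^2-\sum_n\|x_n\|^2\big((x_n^T\beta)^2+2e_n^2\big)$ is positive and $\Theta(1)$.

We use two elementary tests. A function is not quasiconvex if it strictly rises somewhere and strictly falls later. A $C^2$ function is quasiconvex if its second derivative is positive at every stationary point [Boyd and Vandenberghe, 2004, §3.4]. The second test is also the one used by Stephenson et al.

## 3 The LOOCV loss of the LASSO is essentially never quasiconvex

**Proposition 1.** *Let $q=1$, and suppose every $G^{(n)}=G-x_nx_n^T$ is invertible. Suppose that for each $d$ the products $x_{nd}y_n$ take both signs. If $\mathcal L(\lambda)<\|Y\|^2$ for some $\lambda$, then $\mathcal L$ is not quasiconvex.*

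*Proof.* Let $c=X^TY$ and $\lambda_0=\max_{n,d}|c_d-x_{nd}y_n|$. The sign condition gives $\lambda_0>\|c\|_\infty$. All the $\theta^{(n)}$ vanish exactly when $\lambda\ge\lambda_0$, and there $\mathcal L=\|Y\|^2$.

Let $\lambda\uparrow\lambda_0$, so that every $\theta^{(n)}\to0$. If $\theta^{(n)}_d$ is nonzero with sign $s$, optimality gives
$$s\,x_{nd}y_n=s\,c_d-\lambda-s\,(G^{(n)}\theta^{(n)})_d\le\|c\|_\infty-\lambda_0+o(1)<0 .$$
So $y_nx_n^T\theta^{(n)}<0$ whenever $\theta^{(n)}\ne0$. Hence $\mathcal L>\|Y\|^2$ just below $\lambda_0$. The loss therefore rises from below $\|Y\|^2$ to above it, and then falls back. ∎

The last hypothesis says only that LOOCV prefers some fit to the zero model. The mechanism is the familiar negative dependence between a held-out point and its training set; see, e.g., Austin et al. [2024]. The resulting bump is the LOOCV counterpart of the jumps in the unbiased risk estimate for soft thresholding [Donoho and Johnstone, 1995].

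## 4 What does $\mathcal L$ look like when the spectrum is flat?

For $q>1$, we first identify a limiting curve. Put
$$\delta_n:=\|x_n\|(1+|e_n|),\qquad \Omega:=\sum_ne_n^2x_nx_n^T.$$

**Definition 1.** A sequence of datasets is *regular* if $\|G^{-1}\|=O(1)$, $\sum_n\delta_n^3=O(N^{-1/2})$, and $\max_n\delta_n=O(N^{-1/2}\log N)$.

By Hölder's inequality, a regular sequence also has $\sum_n\delta_n^2=O(1)$ and $\sum_n\delta_n=O(\sqrt N)$.

For $\zeta\in\mathbb R$, let $\vartheta(\zeta)$ solve $\vartheta+\lambda\psi(\vartheta)=\zeta$, and let $w(\zeta):=\vartheta'(\zeta)$. Both depend on $\lambda$. For $z,\omega\in\mathbb R^D$, define
$$\mathcal S(\lambda):=\sum_d\Big[\big(z_d-\vartheta(z_d)\big)^2+2\omega_d\,w(z_d)\Big].$$
To cover both ends of the range of $\lambda$, we write $\lambda=(1-t)/t^a$ with $t\in[0,1]$.

**Proposition 2.** *Let $q>1$. Take a regular sequence with $G\to I$, $\beta\to z$ and $\Omega_{dd}\to\omega_d$, where no $z_d$ is zero. Then $\mathcal L-\|e\|^2\to\mathcal S$ in $C^2[0,1]$, as functions of $t$.*

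When all $\omega_d=1$, the curve $\mathcal S$ is the unbiased risk estimate of Stein [1981], up to an additive constant. Approximating LOOCV by such a criterion goes back to Stone [1977]. Knight and Fu [2000] study the corresponding limit of the bridge estimator, and Rad and Maleki [2020] approximate its LOOCV loss. We need the approximation to hold with two derivatives and up to the endpoints, which we prove in Appendix A.

The next result is the source of the number $5/3$.

**Proposition 3.** *Let $q>1$, $D\ge2$ and all $\omega_d=1$. Then $\mathcal S$ is quasiconvex for every $z$ with nonzero entries if and only if $5/3\le q\le2$. In that range, $\ddot{\mathcal S}>0$ wherever $\dot{\mathcal S}=0$.*

*Proof.* First consider one coordinate $z$, which we may take to be positive. Put $r=z-\vartheta=\lambda\vartheta^a$ and $u=r/\vartheta$. Differentiating $\vartheta+\lambda\vartheta^a=z$ gives
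$$w=\frac1{1+au},\qquad \dot r=wr,\qquad \dot u=u(1+u)w .$$
In particular, $u$ increases from $0$ to $\infty$ with $\lambda$. We get $\dot{\mathcal S}=2\sum_d(A_d-B_d)$, where
$$A=wr^2,\qquad B=-\dot w=au(1+u)w^3 .$$
Their ratio is
$$R:=\frac AB=z^2\,\frac{u(1+au)^2}{a(1+u)^3}=b\,r\,(\vartheta+ar)\,\frac{1+au}{1+u}. \tag{1}$$
Let $\chi=1-w\in(0,1)$. Using $auw=\chi$ and $(1+u)w=1+(b-1)\chi$, we find
$$\alpha:=\frac{\dot A}A=2-3\chi-(b-1)\chi^2,\qquad \frac{\dot R}R=(1-\chi)\big(1-2(b-1)\chi\big). \tag{2}$$

*The case $5/3\le q\le2$.* Here $1\le b\le3/2$, so $\dot R>0$. At a fixed $\lambda$, increasing $z$ increases $\vartheta$ and $r$, and it weakly decreases $u$ and $\chi$. By (2) and the last expression in (1), both $\alpha_d$ and $R_d$ are nondecreasing functions of $|z_d|$. Now
$$\tfrac12\ddot{\mathcal S}=\sum_dB_d(R_d-1)\alpha_d+\sum_dB_d\,\dot R_d/R_d .$$
At a stationary point, $\sum_dB_d(R_d-1)=0$. The first sum is then nonnegative by Chebyshev's sum inequality with weights $B_d$. The second sum is positive.

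*The case $1<q<5/3$.* Here $b>3/2$. Give all coordinates the same value $z$. By (1),
$$R=az^2\big(1+(2b-3)/u+O(u^{-2})\big)\quad\text{as }u\to\infty .$$
So we can choose $z$ with $az^2<1<\sup_uR$. Then $\dot{\mathcal S}=2DB(R-1)$ is positive somewhere and negative for all large $\lambda$.

*The case $q>2$.* For any $q>1$, Appendix A gives the endpoint derivatives
$$\frac{d\mathcal S}{dt}\Big|_{t=1}>0,\qquad \frac{d\mathcal S}{dt}\Big|_{t=0}=-2\Phi(z),\qquad \Phi(z):=\sum_d\big(|z_d|^{b+1}-b|z_d|^{b-1}\big). \tag{3}$$
The values at $t=1$ and $t=0$ are $2D$ and $\|z\|^2$. Take $z_1^2>2D$. Since $b<1$, a small enough $z_2$ makes $\Phi(z)<0$. Then $\mathcal S$ exceeds both endpoint values for small $t>0$. ∎

For a check by hand, take $q=3/2$ and all $z_d^2=9/5$. At $u=1,8,\infty$, the value of $\mathcal S/D$ is $107/60\approx1.783$, $82/45\approx1.822$ and $1.8$.

Assumptions (A1)–(A4) do not force the $\omega_d$ to be equal. That freedom rules out every exponent except $2$.

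**Theorem 1.** *Let $q>1$ with $q\ne2$, let $K\ge1$, and let $0<\nu\le1/4$. There are a dimension $D$ and a sequence of datasets satisfying Condition 1 and (A1)–(A4), with $G=I$ and $\max_ne_n^2\le\nu$, for which $\mathcal L$ has at least $K$ separated local minima for all large $N$. For $q=1$, there is such a sequence for which $\mathcal L$ is not quasiconvex.*

*Proof sketch.* A coordinate of size $z_d$ is shrunk when $\lambda\approx|z_d|^{2-q}$. For $q\ne2$, we can therefore make groups of coordinates shrink one after another. We arrange for them to raise and lower the loss in turn. The full proof is in Appendix B.

## 5 Quasiconvexity of $\mathcal L$ with nearly uncorrelated covariates

We now turn to well-specified linear models.

**Condition 2.** Fix $D\ge2$. The raw covariates are $\tilde x_n=\Sigma_N^{1/2}g_n$. The entries $g_{nd}$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. The matrices $\Sigma_N$ are correlation matrices with $\|\Sigma_N^{-1}\|=O(1)$. The raw responses are $\tilde y_n=\tilde x_n^T\theta^*+\varepsilon_n$, with independent $\mathcal N(0,1)$ noise. The data are then pre-processed to satisfy Condition 1.

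Unit noise variance loses no generality, by rescaling. Let $\pi_N(\theta^*)$ be the probability that $\mathcal L$ is *not* quasiconvex on $(0,\infty)$.

**Theorem 2.** *Take Condition 2 with $\|\Sigma_N-I\|=o(N^{-1/4})$. Then*
$$\sup_{\theta^*\in\mathbb R^D}\pi_N(\theta^*)\to0\quad\text{if and only if}\quad 5/3\le q\le2 .$$
*In addition:*

1. *If $1<q<5/3$ or $q>2$, then $\liminf_N\pi_N(0)>0$.*
2. *If $q=1$, then $\pi_N(\theta^*)\to1$ for every fixed $\theta^*\ne0$.*
3. *If $1<q\le2$ and $\sqrt N\|\theta_N^*\|\to\infty$, then $\pi_N(\theta_N^*)\to0$.*

*Proof sketch.* When $\beta$ is bounded, Propositions 2 and 3 apply. When $\beta$ is large, coefficient paths can cross zero, where the penalty is not twice differentiable for $q<2$. In that case we show directly that $\mathcal L$ is convex on an initial interval and increasing afterwards. The full proof is in Appendix D.

For $q=2$ and $\Sigma_N=I$, Theorem 2 gives the conclusion of Corollary 1 of Stephenson et al. It requires neither small noise nor (A4).

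## 6 How much correlation can Theorem 2 tolerate?

For ridge regression, the experiments of Stephenson et al. suggest that a sizable neighborhood of the flat spectrum is safe. For $1<q<2$, no fixed neighborhood is safe, and the exponent $1/4$ in Theorem 2 is optimal.

For $0<\rho\le1/2$, let $\Sigma(\rho)$ be the correlation matrix with $\Sigma_{1d}=\rho$ and $\Sigma_{dd'}=\rho^2$ for distinct $d,d'\ge2$. Then $\|\Sigma(\rho)-I\|\asymp\rho$.

**Theorem 3.** *Let $1<q<2$, and take Condition 2 with $\Sigma_N=\Sigma(\rho_N)$. Then*
$$\liminf_N\pi_N(\theta^*_N)\ge1-2^{1-D}$$
*in each of the following cases.*

1. *The correlation $\rho_N=\rho$ is any constant in $(0,1/2]$, and $\theta_N^*=(\theta_1^*,0,\dots,0)$ for any constant $\theta_1^*>0$.*
2. *We have $N^{1/4}\rho_N\to\infty$, and $\theta^*_N$ is a suitable sequence with $\sqrt N\|\theta^*_N\|\to\infty$.*

*Proof sketch.* As the first coefficient shrinks, the others increase to compensate. Any that starts out negative must cross zero. Near zero, the curvature $a\lambda|\theta_d|^{a-1}$ of the penalty grows quickly, so that coefficient abruptly becomes less sensitive to the held-out point. This makes $\mathcal L$ fall after it has begun to rise. The full proof is in Appendix E.

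Case 1 allows arbitrarily weak correlation and an arbitrarily high signal-to-noise ratio. With eight covariates, the limiting failure probability already exceeds $99\%$.

## 7 Discussion

The guarantees of Stephenson et al. depend strongly on the penalty. Among the bridge penalties, their deterministic theorem is specific to ridge regression. A uniform guarantee for i.i.d. covariates holds exactly on $[5/3,2]$. Several questions remain.

**How costly are the extra minima?** In Theorem 1 and part 1 of Theorem 2, the bumps in $\mathcal L$ have constant order, as does the entire variation of $\mathcal L$. Our results concern the shape of the curve. We have not bounded the out-of-sample cost of stopping at the wrong minimum.

**Growing dimension.** Proposition 3 holds in every dimension, but our transfer to LOOCV fixes $D$. We do not know how fast $D$ can grow in Theorem 2.

**Other losses.** Smooth likelihoods are locally quadratic, so we expect the threshold $5/3$ to appear in logistic regression with weak signals. We have not proved this.

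## A Proof of Proposition 2

For positive definite $H$, the substitution $\theta=tv$ turns the optimality equation $H\theta+\lambda\psi(\theta)=c$ into
$$tHv+(1-t)\psi(v)=c .$$
The left side is the gradient of a strictly convex, superlinear function. So there is a unique solution for each $t\in[0,1]$.

At $(H,c)=(I,z)$, no $v_d$ vanishes, and the Jacobian is diagonal with positive entries $t+(1-t)a|v_d|^{a-1}$. By the implicit function theorem and compactness, $T(t,H,c):=tv$ is smooth on the product of $[0,1]$ with a neighborhood of $(I,z)$.

We have $\theta=T(t,G,G\beta)$ and
$$\theta^{(n)}=T\big(t,\;G-x_nx_n^T,\;G\beta-x_ne_n-x_nx_n^T\beta\big).$$
Let $J=\partial_cT(t,G,G\beta)$. Apply Taylor's theorem to $T$ and its first two $t$-derivatives. This gives $\theta^{(n)}=\theta-Jx_ne_n+O(\delta_n^2)$ in $C^2[0,1]$, uniformly in $n$. Since $X^Te=0$,
$$\begin{aligned}\mathcal L&=\sum_n\big(e_n+x_n^T(\beta-\theta)+x_n^T(\theta-\theta^{(n)})\big)^2\\&=\|e\|^2+(\beta-\theta)^TG(\beta-\theta)+2\operatorname{tr}(J\Omega)+O\Big(\sum_n\delta_n^3\Big)\end{aligned}$$
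in $C^2[0,1]$. In the same norm, $\theta_d\to\vartheta(z_d)$ and $J\to\operatorname{diag}(w(z_d))$. Since $\Omega$ is bounded, the proposition follows. ∎

To obtain (3), write $\vartheta(z_d)=tv_d$ and
$$w(z_d)=\frac{t}{t+(1-t)a|v_d|^{a-1}} .$$
At $t=0$ we have $v_d=\operatorname{sign}(z_d)|z_d|^b$, so $d\mathcal S/dt=-2\Phi(z)$. At $t=1$ we have $v_d=z_d$, so $d\mathcal S/dt=2a\sum_d|z_d|^{a-1}>0$.

## B Proof of Theorem 1

**Realizing any $z$ and $\omega\ge0$.** Let $m=\lfloor N/(4D)\rfloor$, and give each coordinate $d$ its own block of $4m$ rows. On that block, column $d$ repeats the pattern $(4m)^{-1/2}(1,1,-1,-1)$, and $e$ repeats $\sqrt{\omega_d}\,(1,-1,1,-1)$. All other entries are zero. Set $Y=Xz+e$.

This sequence is regular and satisfies Condition 1 and (A1)–(A3). It has $G=I$, $\beta=z$ and $\Omega=\operatorname{diag}(\omega)$. The quantity in (A4) tends to $\|z\|^2-2\sum_d\omega_d$.

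**The case $q=1$.** Take $D=1$, $z=1$ and $\omega=\nu$. The products $x_ny_n$ take both signs for large $N$. Also
$$\mathcal L(0+)=\|e\|^2\big(1-\tfrac1{4m}\big)^{-2}=\|e\|^2+2\nu+o(1)<\|e\|^2+1=\|Y\|^2 .$$
So Proposition 1 applies.

**The case $q>1$, $q\neq2$.** Let $k$ be a large integer. For $i=1,\dots,2K+1$, put $k_i=k^i$ if $a>1$, and $k_i=k^{2K+2-i}$ if $a<1$. The scales $k_i^{a-1}$ then increase geometrically with ratio $k^{|a-1|}$. We form one group of coordinates for each $i$:

- For odd $i$, take $k_i^2$ coordinates with $z_d=1/k_i$ and $\omega_d=0$.
- For even $i$, take one coordinate with $z_d=1/k_i$ and $\omega_d=\nu$.

Then $\|z\|^2-2\sum_d\omega_d\ge K+1-K/2$, so (A4) holds.

In group $i$, the variable $u$ from the proof of Proposition 3 solves $u(1+u)^{a-1}=\lambda/k_i^{a-1}$. An odd group contributes $u^2/(1+u)^2$ to $\mathcal S$. An even group contributes $2\nu/(1+au)+O(k^{-2})$.

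Set $\lambda_i=k^{|a-1|/2}k_i^{a-1}$ and let $k\to\infty$. At $\lambda_i$, we have $u\to\infty$ in groups $1,\dots,i$ and $u\to0$ in the others. So $\mathcal S(\lambda_i)-\mathcal S(\lambda_{i-1})$ tends to $1$ for odd $i$ and to $-2\nu$ for even $i$.

Fix $k$ so large that $\mathcal S(\lambda_{2j})<\mathcal S(\lambda_{2j\pm1})$ for $j=1,\dots,K$. By Proposition 2, the same inequalities hold for $\mathcal L$ when $N$ is large. Each interval $(\lambda_{2j-1},\lambda_{2j+1})$ then contains a local minimum strictly below the values at its endpoints. ∎

## C Lemmas for Theorems 2 and 3

**Lemma 1.** *Take Condition 2. The law of $(X,e)$ does not depend on $\theta^*$. The bounds of Definition 1 hold with probability tending to one. Moreover,*
$$G=\Sigma_N+O_P(N^{-1/2}),\qquad\Omega=\Sigma_N+o_P(1).$$
*Given covariates with $G$ invertible, $\beta\sim\mathcal N(\mu,G^{-1})$. Here $\mu_d=\sqrt N\,\hat s_d\,\theta_d^*$, and $\hat s_d=1+o_P(1)$ is the sample standard deviation of the $d$th raw column.*

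*Proof.* The claims about $G$ and $\hat s_d$ follow from Chebyshev's inequality for sample means and second moments. After pre-processing, $Y=X\mu+\varepsilon-\bar\varepsilon\mathbf 1$. Hence
$$\beta=\mu+G^{-1}X^T\varepsilon,\qquad e_n=\varepsilon_n-\bar\varepsilon-x_n^TG^{-1}X^T\varepsilon .$$
With probability tending to one, $\|x_n\|\lesssim(1+\|g_n\|)/\sqrt N$ for all $n$, and $\max_n(\|g_n\|+|\varepsilon_n|)\lesssim\sqrt{\log N}$. So $\max_n|e_n-\varepsilon_n|=o_P(1)$. These bounds and the law of large numbers give regularity.

They also give $\Omega=\sum_n\varepsilon_n^2x_nx_n^T+o_P(1)$. The last sum has conditional mean $G$. Its entries have conditional variance $O(\sum_n\|x_n\|^4)=o_P(1)$. ∎

We use Lemma 1 through a subsequence argument. First restrict to events on which its estimates hold with deterministic bounds. Suppose that every sequence of datasets drawn from these events has a subsequence along which a desired property holds. Then, for large $N$, the property holds throughout the event, since otherwise the exceptions would form a contradicting sequence.

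Next, write
$$h=\beta-\theta,\qquad r=\lambda\psi(\theta),\qquad f_n=y_n-x_n^T\theta^{(n)},\qquad \eta_n=\|x_nf_n\| .$$

**Lemma 2.** *For a regular sequence and $q>1$, we have $Gh=r$ and $\|\theta\|_q\le\|\beta\|_q$. Uniformly in $\lambda$ and $n$,*
$$\|\theta^{(n)}-\theta\|+\|r^{(n)}-r\|\lesssim\eta_n\lesssim\delta_n+\delta_n^2\|r\|,\qquad \sum_nx_nf_n=r+O(\max_n\eta_n).$$

*Proof.* Comparing the objective at $\theta$ and at $\beta$ gives $\|\theta\|_q\le\|\beta\|_q$. The optimality equations are $Gh=r$ and $Gh^{(n)}=r^{(n)}+x_nf_n$. Therefore
$$G(\theta-\theta^{(n)})+(r-r^{(n)})=x_nf_n=x_ne_n+x_nx_n^T\big(h+\theta-\theta^{(n)}\big). \tag{4}$$
Take the inner product of the first equality with $\theta-\theta^{(n)}$. Since $\psi$ is increasing, $\|\theta-\theta^{(n)}\|\lesssim\eta_n$. The same equality then bounds $r-r^{(n)}$.

The second equality gives $\eta_n\le\delta_n+C\delta_n^2(\|r\|+\eta_n)$, which yields the bound on $\eta_n$. Summing it over $n$ and using $X^Te=0$ gives the last claim. ∎

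**Derivatives.** Let $1<q\le2$. Then $\vartheta$ is $C^1$ in $(\zeta,\lambda)$, with $\dot\vartheta=-w\,(\zeta-\vartheta)$ at fixed $\zeta$. If $q<2$, then $w(0)=0$. Put
$$E=G-I,\qquad \zeta=\theta+r=\beta+Eh,\qquad W=\operatorname{diag}(w(\zeta_d)),\qquad p=-\dot\theta .$$
The fit solves $\theta=\vartheta(X^TY-E\theta)$. The Jacobian $I+WE$ has the same eigenvalues as $I-W+W^{1/2}GW^{1/2}$, which is positive definite. So the fit is $C^1$ in $\lambda$, and likewise for each fold. Differentiating gives
$$p=W(r-Ep),\qquad p^{(n)}=W^{(n)}\big(r^{(n)}-E^{(n)}p^{(n)}\big), \tag{5}$$
$$\tfrac12\dot{\mathcal L}=\Big(\sum_nx_nf_n\Big)^Tp+\sum_nf_nx_n^T\big(p^{(n)}-p\big). \tag{6}$$

## D Proof of Theorem 2

We begin with the case of large $\beta$.

**Lemma 3.** *Let $1<q\le2$. Take a regular sequence with $\Delta:=\|G-I\|=o(N^{-1/4})$, $\min_d|\beta_d|\ge c>0$, and $M:=\|\beta\|_\infty\to\infty$. Then $\mathcal L$ is quasiconvex for all large $N$.*

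*Proof.* **Step 1: there is a constant $K$ such that $\dot{\mathcal L}>0$ whenever $\|r\|\ge K$.** All estimates in this step are uniform over those $\lambda$ with $\|r\|\ge1$. Lemma 2 gives
$$\max_n\eta_n=o(\|r\|),\qquad\sum_n\eta_n\lesssim\sqrt N+\|r\|,\qquad\sum_n\eta_n^2=O(1)+o(\|r\|^2). \tag{7}$$

Let $m=\|W\|\in(0,1]$. A single coordinate maximizes $|\zeta_d|$, $|r_d|$ and $w(\zeta_d)$, so $r^TWr\ge m\|r\|^2/D$. By (5), $\|p\|\le2m\|r\|$. The first term of (6) is therefore at least $(1/D-o(1))\,m\|r\|^2$.

For a scalar $s\neq0$, with $u=\lambda|\vartheta(s)|^{a-1}$, we have
$$0\le s\,w'(s)=(1-a)\,au(1+u)w(s)^3\le b\,w(s). \tag{8}$$
It follows that $w(2s)\le2^bw(s)$. It also follows that $s\mapsto w(s)(s-\vartheta(s))$ has derivative between $0$ and $(1+b)w(s)$.

Now $\|\zeta^{(n)}-\zeta\|\lesssim\eta_n=o(\|\zeta\|_\infty)$. Hence $\|W^{(n)}\|\lesssim m$ and $\|W^{(n)}r^{(n)}-Wr\|\lesssim m\eta_n$. Subtracting the equations in (5) gives
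$$(I+W^{(n)}E^{(n)})(p^{(n)}-p)=(W^{(n)}r^{(n)}-Wr)+W^{(n)}x_nx_n^Tp-(W^{(n)}-W)Ep .$$
The matrix on the left is $I+o(1)$. So the second term of (6) is, in absolute value, at most a constant times
$$m\sum_n\eta_n^2+m\|r\|\max_n\eta_n+m\Delta\|r\|\sum_n\eta_n\|W^{(n)}-W\| . \tag{9}$$
By (7), the first two terms of (9) are $O(m)+o(m\|r\|^2)$. For the third, there are two cases.

- Suppose $\Delta\|r\|\le c/4$. Then $\|\zeta-\beta\|\le c/2$, so every $|\zeta_d|\ge c/2$. We get $\|W^{(n)}-W\|\lesssim\eta_n$: use (8) if $\|\zeta^{(n)}-\zeta\|\le c/4$, and use $\|W^{(n)}-W\|\le1$ otherwise. The third term is then $O(m\sum_n\eta_n^2)$.
- Suppose $\Delta\|r\|>c/4$. Using $\|W^{(n)}-W\|\le1$, the third term is at most a constant times
$$m\Delta\|r\|(\sqrt N+\|r\|)\lesssim m\|r\|^2(\Delta^2\sqrt N+\Delta)=o(m\|r\|^2).$$

In both cases, $\tfrac12\dot{\mathcal L}\ge m\big[(1/D-o(1))\|r\|^2-O(1)\big]$. This proves Step 1.

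**Step 2: $\mathcal L$ is convex on the remaining range.** Let $\kappa=\lambda M^a$. If $\|r\|<K$, then $\|\theta\|_\infty\ge M/2$, and so $\kappa\le2K$. Thus $\mathcal L$ is increasing for $\kappa>2K$. It suffices to prove that $\mathcal L$ is convex in $\kappa$ on $(0,3K]$.

On this range, Lemma 2 gives $\|r\|=O(1)$ and $\eta_n\lesssim\delta_n$. So $\zeta$ and every $\zeta^{(n)}$ equal $\beta+o(1)$. Since $\lambda=o(1)$, the vectors $\theta$ and $\theta^{(n)}$ all lie in the convex set
$$\{\theta:\ c/2\le\operatorname{sign}(\beta_d)\,\theta_d\le2M\text{ for all }d\}.$$
On this set, $\varphi:=M^{-a}\psi$ is bounded, and its first three derivatives are $O(M^{-a})$.

Let primes denote $d/d\kappa$. Differentiating $Gh=\kappa\varphi(\theta)$ gives
$$h'=(G+\kappa\nabla\varphi)^{-1}\varphi,\qquad h''=(G+\kappa\nabla\varphi)^{-1}\big(\kappa\nabla^2\varphi[h',h']-2\nabla\varphi\,h'\big).$$
The same formulas hold in each fold, because $G^{(n)}h^{(n)}=\kappa\varphi(\theta^{(n)})+x_ne_n$. As a function of $(\theta,G)$, the formula for $h''$ is $O(M^{-a})$ and has Lipschitz constant $O(M^{-a})$. Hence
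$$(h^{(n)})'=\varphi(\theta)+o(1),\qquad (h^{(n)})''=h''+O(M^{-a}\delta_n).$$
Since $\sum_nx_nf_n=O(1)$, we obtain
$$\tfrac12\mathcal L''=\sum_n\big(x_n^T(h^{(n)})'\big)^2+\sum_nf_nx_n^T(h^{(n)})''=\|\varphi(\theta)\|^2+o(1)\ge1-o(1).\qquad∎$$

*Proof of Theorem 2.* **Uniform quasiconvexity for $5/3\le q\le2$.** Let $Z$ be the union of the coordinate hyperplanes and the set $\{\Phi=0\}$, with $\Phi$ as in (3). The latter set is compact. It has measure zero, because $\Phi$ is analytic and nonconstant on each open orthant.

When $\|G-I\|\le1/2$, the conditional density of $\beta$ and its marginal densities are bounded uniformly in $\theta^*$. Therefore
$$\lim_{c\to0}\limsup_N\sup_{\theta^*}P\big(\operatorname{dist}(\beta,Z)<c\big)=0 .$$
So it suffices to treat regular sequences with $\|G-I\|=o(N^{-1/4})$, $\Omega\to I$ and $\operatorname{dist}(\beta,Z)\ge c$. Along a subsequence, either $\|\beta\|\to\infty$ or $\beta\to z\notin Z$. Lemma 3 handles the first case.

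In the second case, work in the variable $t$. Suppose that for infinitely many $N$, the loss has a stationary point with nonpositive second derivative. By Proposition 2, $\mathcal S$ has such a point in $[0,1]$. Equation (3) excludes the endpoints, and Proposition 3 excludes the interior. So $\mathcal L$ is quasiconvex for large $N$.

**Part 1.** Proposition 3 gives a $z$ with nonzero entries, and points $\lambda_1<\lambda_2<\lambda_3$, such that $\mathcal S(\lambda_2)>\max\{\mathcal S(\lambda_1),\mathcal S(\lambda_3)\}$. This inequality persists on a small closed ball around $z$. When $\theta^*=0$, the vector $\beta$ converges in law to $\mathcal N(0,I)$, so it lies in that ball with probability bounded away from zero. Lemma 1 and Proposition 2 finish the proof.

**Part 2.** The leverages tend to zero uniformly, so every $G^{(n)}$ is invertible with probability tending to one, and
$$\mathcal L(0+)=\sum_n\frac{e_n^2}{(1-x_n^TG^{-1}x_n)^2}=N(1+o_P(1)).$$
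Meanwhile $\|Y\|^2=N(1+\|\theta^*\|^2+o_P(1))$.

Because the noise is Gaussian, each raw observation has probability bounded away from zero of satisfying $|\tilde x_{nd}|\ge1/2$ and $|\tilde y_n|\ge1$ with either prescribed sign of $\tilde x_{nd}\tilde y_n$. Centering changes these values by $o_P(1)$. So the hypotheses of Proposition 1 hold with probability tending to one. Parts 1 and 2 together prove the "only if" statement.

**Part 3.** Here $\|\beta\|_\infty\to\infty$ in probability, and $P(\min_d|\beta_d|<c)=O(c)+o(1)$. Apply Lemma 3 and let $c\to0$. ∎

## E Proof of Theorem 3

**Step 1: parameters.** Write $\rho=\rho_N$ and $\theta_N^*=(M/\sqrt N,0,\dots,0)$. Put $\ell=(1-\rho^2)/(\rho M^a)$. We choose $s=s_N\to0$ so that, for every regular sequence and every $c>0$,
$$s\sqrt N\to\infty,\qquad \ell s^{a-1}\to0,\qquad \rho^2\ell s^{a-2}\to\infty,\qquad\sum_{n:\,\delta_n\ge cs}\delta_n=o(\ell s^{a-2}). \tag{10}$$

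In case 1, $\ell\asymp N^{-a/2}$. Take $s=N^{-a/2}$. Then $\ell s^{a-1}\asymp N^{-a^2/2}$ and $\ell s^{a-2}\asymp N^{a(1-a)/2}$. Since $a<1$, the sum in (10) is eventually empty.

In case 2, let $\tau=(\rho^2\sqrt N)^{-1/4}\to0$. Take $s=\tau^2\rho^2$, and define $M$ by $\ell=\tau s^{1-a}$. The first three quantities in (10) equal $\tau^{-2}$, $\tau$ and $\tau^{-1}$. The sum is at most $(cs)^{-2}\sum_n\delta_n^3=O(\tau^2/s)$, whereas $\ell s^{a-2}=\tau/s$.

In both cases $\ell\to0$, so $\rho M\to\infty$.

**Step 2: reduction to a deterministic sequence.** For $d,d'\ge2$,
$$(\Sigma(\rho)^{-1})_{d1}=-\frac{\rho}{1-\rho^2},\qquad(\Sigma(\rho)^{-1})_{dd'}=\frac{\mathbf 1\{d=d'\}}{1-\rho^2}.$$
By Lemma 1, $\beta_1/M\to1$ in probability. Also, $\sqrt{1-\rho^2}\,(\beta_2,\dots,\beta_D)$ converges in total variation to a standard Gaussian vector.

Consider the open set of vectors whose entries are nonzero, distinct, and not all positive. It has Gaussian measure $1-2^{1-D}$. We exhaust it by compact sets and pass to subsequences. It then suffices to treat a regular sequence with
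$$G=\Sigma(\rho)+o(\rho),\qquad\Omega=\Sigma(\rho)+o(1),\qquad\beta_1/M\to1,\qquad\beta_d\to z_d\quad(d\ge2).$$
Here the $z_d$ are distinct and, after relabeling, $z_2<0$.

**Step 3: the path.** Let $\lambda=\kappa\ell$ with $0<\kappa\le2|z_2|$. Lemma 2 gives $\|r\|+\|h\|=O(1/\rho)=o(M)$. So $\theta_1\sim M$ and $r_1\sim\kappa(1-\rho^2)/\rho$. For $d\ge2$, the identity $h=G^{-1}r$ gives
$$\theta_d=z_d+\kappa+o(1)+O\big(\ell\max_{d'\ge2}|\theta_{d'}|^a\big).$$
These coordinates are therefore bounded, and $\theta_d=z_d+\kappa+o(1)$ uniformly in $\kappa$.

Since $\max_n\delta_n=o(\rho)$, equation (4) and Lemma 2 give
$$x_nf_n=x_ne_n+o(\delta_n),\qquad\sum_nx_nf_n=r+o(1).$$

We examine two points on the path.

- At the first, $\kappa$ is a constant in $(0,|z_2|)$ with $z_d+\kappa\ne0$ for all $d\ge2$.
- At the second, $\theta_2=-s$. This point exists by continuity and has $\kappa\to|z_2|$. So it comes after the first, and $\theta_d\to z_d-z_2\neq0$ for $d\ge3$.

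Let $\Lambda=a\lambda\operatorname{diag}(|\theta_d|^{a-1})$ and $J=(G+\Lambda)^{-1}$. At both points, $\Lambda=o(1)$ by (10). Equation (5) reads $p=Jr=h-J\Lambda h$. The off-diagonal entries of $J$ are $O(\rho)$, so
$$p_1=O(1/\rho),\qquad p_d=h_d+o(1)=-\kappa+o(1)\quad(d\ge2).$$
The first term of (6) equals $r^TJr+o(1/\rho)$. It is positive and of exact order $\rho^{-2}$.

For the second term of (6), we use
$$p^{(n)}-p=J^{(n)}\big[(r^{(n)}-r)+x_nx_n^Tp-(\Lambda^{(n)}-\Lambda)p\big]. \tag{11}$$
The matrices $J^{(n)}$ and $J^{(n)}\Lambda^{(n)}=I-J^{(n)}G^{(n)}$ are uniformly bounded. Both extend continuously to $\theta^{(n)}_2=0$, and (11) holds there with these extensions.

We have $x_nx_n^Tp=O(\delta_n^2/\rho)=o(\delta_n)$. For every coordinate with $\theta_d$ bounded away from zero, the mean value theorem gives
$$r_d^{(n)}-r_d=o(\delta_n),\qquad(\Lambda^{(n)}_{dd}-\Lambda_{dd})\,p_d=o(\delta_n). \tag{12}$$
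Indeed, the second expression is $O(\ell\delta_n)$ for $d\ge2$ and $O(\delta_n/(\rho M)^2)$ for $d=1$.

**Step 4: $\mathcal L$ rises at the first point.** Here (12) covers every coordinate, so $p^{(n)}-p=o(\delta_n)$. The second term of (6) is $o(1)$, and hence $\dot{\mathcal L}>0$.

**Step 5: $\mathcal L$ falls at the second point.** Here (12) covers every coordinate except $d=2$. Put
$$\gamma=a(1-a)\lambda s^{a-2}\asymp\ell s^{a-2},\qquad\xi_n=(G^{-1}x_n)_2\,e_n .$$
Then
$$\sum_n\xi_n^2=(G^{-1}\Omega G^{-1})_{22}=(1-\rho^2)^{-1}+o(1)\ge1-o(1).$$

Call fold $n$ *good* if $|\theta_2^{(n)}-\theta_2|\le s/2$. Any other fold has $\delta_n\gtrsim s$ by Lemma 2, and $p^{(n)}-p=O(1)$ by (11). By (10), these folds contribute $o(\gamma)$ to the second term of (6). They contribute $O(\sum_n\delta_n^3/s)=o(1)$ to $\sum_n\xi_n^2$.

In a good fold, $\Lambda^{(n)}=o(1)$, $J^{(n)}=G^{-1}+o(1)$ and $r^{(n)}-r=o(\delta_n)$. So (4) gives $\theta_2^{(n)}-\theta_2=-\xi_n+o(\delta_n)$. Expanding $a\lambda|\cdot|^{a-1}$ about $-s$ gives
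$$\Lambda^{(n)}_{22}-\Lambda_{22}=\gamma\big(-\xi_n+o(\delta_n)+O(\delta_n^2/s)\big).$$
Substituting into (11) and using $\gamma\to\infty$, we find
$$f_nx_n^T(p^{(n)}-p)=\gamma\big(p_2\,\xi_n^2+o(\delta_n^2)+O(\delta_n^3/s)\big).$$
Now sum over $n$ and recall that $p_2\to z_2<0$. This gives
$$\tfrac12\dot{\mathcal L}\le O(\rho^{-2})-\big(|z_2|-o(1)\big)\gamma .$$
By (10), $\rho^2\gamma\to\infty$, so the right side is negative for large $N$. The loss rises at the first point and falls at the second, so it is not quasiconvex. ∎
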